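\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf T}
\newcommand{\ones}{\mathbf 1}
\newcommand{\osc}[1]{\lVert #1\rVert_{\mathrm{osc}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bfseries A short proof of guaranteed acceleration \\ in the overrelaxed Sinkhorn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lehmann, von Renesse, Sambale and Uschmajew that, on an a priori parameter interval, the overrelaxed Sinkhorn algorithm converges globally and is asymptotically faster than the standard one. All constants are kept, and neither the rate formula for successive overrelaxation, nor a comparison matrix, nor a constrained Rayleigh quotient is needed.
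\end{abstract}

\section{Introduction and statement of result}

Entropically regularized optimal transport reduces to a matrix scaling problem~\cite{Cuturi}. Its data are a matrix $K\in\R^{m\times n}$, $m,n\ge2$, and probability vectors $a\in\R^m$, $b\in\R^n$, all with positive entries. One seeks positive vectors $u,v$ with
\begin{equation}\label{eq:problem}
u\circ Kv=a,\qquad v\circ K^\T u=b .
\end{equation}
The product $\circ$, as well as quotients, powers, exponentials and logarithms of vectors, are taken entrywise. By Sinkhorn's theorem~\cite{Sinkhorn} there is a solution $(u^*,v^*)$, and all solutions have the form $(cu^*,v^*/c)$ with $c>0$.

The relaxed Sinkhorn algorithm of~\cite{Thibault,PCVS} starts from positive vectors $u_0,v_0$ and computes
\begin{equation}\label{eq:algorithm}
u_{\ell+1}=u_\ell^{1-\omega}\circ\Bigl(\frac{a}{Kv_\ell}\Bigr)^{\omega},\qquad
v_{\ell+1}=v_\ell^{1-\omega}\circ\Bigl(\frac{b}{K^\T u_{\ell+1}}\Bigr)^{\omega}.
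\end{equation}
The standard method is the case $\omega=1$. As in~\cite{LRSU}, convergence is understood up to positive scalar factors, that is, for the normalized iterates.

Two numbers describe the standard method. Its global behavior~\cite{FL} is controlled by the Birkhoff ratio
\[
\Lambda(K)=\frac{\sqrt{\eta(K)}-1}{\sqrt{\eta(K)}+1}<1,\qquad\text{where}\quad
\eta(K)=\max_{i,j,k,l}\frac{K_{ik}K_{jl}}{K_{jk}K_{il}} .
\]
Its local rate~\cite{Knight} is the second largest eigenvalue $\vartheta^2$ of
\[
M=\diag(1/a)\,P\diag(1/b)\,P^\T,\qquad\text{where}\quad P=\diag(u^*)K\diag(v^*).
\]
For general $\omega$, Thibault, Chizat, Dossal and Papadakis~\cite{Thibault} obtained the asymptotic rate $\rho(\omega)$ of~\eqref{eq:algorithm} from Young's theory of successive overrelaxation~\cite{Young}; see also~\cite[Proposition~9.22]{Peyre}. The exact formula involves square roots and has two branches, which meet at the optimal parameter. We use the following estimate instead. It is quicker to prove, and the range of acceleration can be read off from it.

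\begin{theorem}\label{thm:local}
For $1\le\omega<2$ the iteration~\eqref{eq:algorithm} converges locally, with $\rho(1)=\vartheta^2<1$ and
\begin{equation}\label{eq:local}
\rho(\omega)\le\max\Bigl\{\omega-1,\ 1-\frac{\omega}{2-\omega}\,(1-\vartheta^2)\Bigr\}.
\end{equation}
\end{theorem}

Since $\vartheta^2$ involves the unknown solution, an a priori choice of $\omega$ requires a lower bound for it in terms of the data. Suppose that $K$ has full rank. Let $\sigma$ be its smallest positive singular value and $\|K\|_\infty$ its largest row sum, and let the subscripts $\min$ and $\max$ indicate the extreme entries of a vector. Put
\begin{align*}
\kappa_1&=\frac{\|K\|_\infty^2}{a_{\min}\,\sigma^2}, & \delta_1&=\frac{1/b_{\max}-1}{\kappa_1-1} && \text{if } m\ge n,\\
\kappa_2&=\frac{\|K^\T\|_\infty^2}{b_{\min}\,\sigma^2}, & \delta_2&=\frac{1/a_{\max}-1}{\kappa_2-1} && \text{if } m\le n,
\end{align*}
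and let $\delta_{K,a,b}$ be $\delta_1$, $\delta_2$ or $\max(\delta_1,\delta_2)$ according as $m>n$, $m<n$ or $m=n$. This is the constant of Lehmann, von Renesse, Sambale and Uschmajew, whose main result is the subject of this note.

\begin{theorem}[{\cite[Theorem~2]{LRSU}}]\label{thm:main}
Let $\rank(K)=\min(m,n)\ge2$. Then $\rho(\omega)<\rho(1)$ whenever $1<\omega<1+\vartheta^2$. If
\[
1<\omega<\min\Bigl(1+\delta_{K,a,b},\ \frac{2}{1+\Lambda(K)}\Bigr),
\]
then $\rho(\omega)<\rho(1)$ and the iteration~\eqref{eq:algorithm} converges from every starting point.
\end{theorem}

We keep the division of~\cite{LRSU} into a local estimate, a global estimate and a lower bound for $\vartheta^2$, and remove the main computation from each part. In the local part, the inequality of arithmetic and geometric means replaces Young's rate formula and the discussion of its branches. For global convergence, the authors of~\cite{LRSU} majorize the two errors by powers of a $2\times2$ matrix, compute its spectral radius, and determine when that is below one. We observe that the larger of the two errors contracts in every step (Theorem~\ref{thm:global}). Their bound $\vartheta^2\ge\delta_{K,a,b}$ comes from a constrained Rayleigh quotient, which is projected, transformed, and evaluated at a vector whose admissibility has to be checked. We read it off from one diagonal entry of an inverse matrix (Theorem~\ref{thm:lower}).

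The rate bounds obtained on the way are less precise than those in~\cite{Thibault,LRSU}, but they give the same intervals for $\omega$ in Theorem~\ref{thm:main}. Apart from the existence of $(u^*,v^*)$, we quote only the general fact that the local rate of a fixed point iteration is the spectral radius of its derivative. In particular, the case of the Birkhoff--Hopf theorem that we need is proved in Section~\ref{sec:log}, together with Theorem~\ref{thm:local}. Section~\ref{sec:main} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:example} is a supplement that gives an a priori interval without the full rank assumption.

\section{Formulation in logarithmic coordinates}\label{sec:log}

By~\eqref{eq:problem}, the positive matrices
\[
Q=\diag(1/a)\,P,\qquad R=\diag(1/b)\,P^\T
\]
have row sums one. Neither diagonal scaling nor transposition changes $\eta$, so $Q$, $R$ and $K$ have the same Birkhoff ratio $\Lambda$. In terms of the errors $x_\ell=\log(u_\ell/u^*)$ and $y_\ell=\log(v_\ell/v^*)$ we have $a/(Kv_\ell)=u^*/(Qe^{y_\ell})$ and $b/(K^\T u_\ell)=v^*/(Re^{x_\ell})$. Hence~\eqref{eq:algorithm} becomes
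\begin{equation}\label{eq:log}
\begin{aligned}
x_{\ell+1}&=(1-\omega)\,x_\ell-\omega\log(Qe^{y_\ell}),\\
y_{\ell+1}&=(1-\omega)\,y_\ell-\omega\log(Re^{x_{\ell+1}}).
\end{aligned}
\end{equation}
Adding constant vectors to $x_\ell$ and $y_\ell$ changes the later iterates only by constant vectors. Thus~\eqref{eq:log} is a smooth iteration with fixed point $0$ on $V^m\times V^n$, where $V^k=\R^k/\R\ones$ carries the norm
\[
\osc{x}=\max_i x_i-\min_i x_i .
\]
Here $\osc{x_\ell}$ is the Hilbert distance between $u_\ell$ and $u^*$. We measure the error by
\[
E_\ell=\max\bigl(\osc{x_\ell},\osc{y_\ell}\bigr),
\]
a choice that also appears in work of Soma and Uschmajew on operator scaling~\cite{SU}. After normalization to sum one, the entries of $u_\ell,v_\ell$ agree with those of $u^*,v^*$ up to factors in $[e^{-E_\ell},e^{E_\ell}]$.

The following lemma is due to Birkhoff~\cite{Birkhoff} and Hopf~\cite{Hopf}. Its first inequality amounts to the sharp bound on total variation in terms of Hilbert distance; see~\cite{CF}. Deducing the second from the first by differentiation follows Nussbaum~\cite{Nussbaum}; see also~\cite{GQ}.

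\begin{lemma}
If $S$ is a positive matrix with row sums one, then for every real vector $y$
\[
\osc{Sy}\le\Lambda(S)\osc{y}\qquad\text{and}\qquad \osc{\log(Se^y)}\le\Lambda(S)\osc{y}.
\]
\end{lemma}

\begin{proof}
For the first inequality we may assume $\min_k y_k=0$ and $\max_k y_k=1$. Take two entries $\alpha=(Sy)_i$, $\beta=(Sy)_j$, and put $p=\sqrt{\alpha(1-\beta)}$, $q=\sqrt{\beta(1-\alpha)}$. Summing $S_{ik}S_{jl}\le\eta(S)S_{jk}S_{il}$ with the weights $y_k(1-y_l)$ gives $p^2\le\eta(S)q^2$, or equivalently $p-q\le\Lambda(S)(p+q)$. Since $p+q\le\frac{\alpha+1-\beta}{2}+\frac{\beta+1-\alpha}{2}=1$, we get $\alpha-\beta=p^2-q^2\le\Lambda(S)$.

For the second inequality, write
\[
\log(Se^y)=\int_0^1\frac{d}{d\tau}\log(Se^{\tau y})\,d\tau=\int_0^1S_\tau y\,d\tau,\qquad
S_\tau=\diag\Bigl(\frac1{Se^{\tau y}}\Bigr)S\diag(e^{\tau y}),
\]
and apply the first one to $S_\tau$, which has row sums one and Birkhoff ratio $\Lambda(S)$.
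\end{proof}

Next we locate $\vartheta^2$ in this setting. Let
\[
A=\diag(a^{-1/2})\,P\diag(b^{-1/2}),\qquad H=A^\T A=\diag(b^{1/2})\,RQ\diag(b^{-1/2}).
\]
The matrix $H$ is positive semidefinite, and $RQ\ones=\ones$ shows that $b^{1/2}$ is a unit eigenvector of $H$ with eigenvalue one. The other $n-1$ eigenvalues of $H$ are those of $RQ$ acting on $V^n$. By the lemma they lie in $[0,\Lambda^2]$. Since $M=QR$ and $RQ$ have the same nonzero eigenvalues, with multiplicities, the largest of these $n-1$ eigenvalues is $\vartheta^2$. In particular $\vartheta^2<1$.

The asymptotic rate $\rho(\omega)$ is the supremum of $\limsup_\ell E_\ell^{1/\ell}$ over all starting points for which $E_\ell\to0$. We use the standard linearization principle~\cite[10.1.3 and 10.1.4]{OR}: if a map of a finite dimensional space is differentiable at a fixed point, and its derivative there has spectral radius less than one, then the iteration converges locally and its asymptotic rate equals that spectral radius.

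\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $t=\omega-1\in[0,1)$. The derivative of~\eqref{eq:log} at $0$ maps $(x,y)$ to $(x',y')$, where
\[
x'=-tx-\omega Qy,\qquad y'=-ty-\omega Rx'.
\]
For $\omega=1$ this is $(x,y)\mapsto(-Qy,RQy)$, which has spectral radius $\vartheta^2$ on $V^m\times V^n$.

In general, let $\lambda$ be an eigenvalue with $|\lambda|>t$, and let $(x,y)$ be an eigenvector in the complexification of $V^m\times V^n$. Then $(\lambda+t)x=-\omega Qy$ and $(\lambda+t)y=-\omega\lambda Rx$. It follows that $y\ne0$ and $(\lambda+t)^2y=\omega^2\lambda RQy$, which gives Young's relation
\[
(\lambda+t)^2=\omega^2\lambda s\qquad\text{for some } s\in[0,\vartheta^2].
\]
The roots of this real quadratic equation have product $t^2$, so nonreal roots have modulus $t$. Hence $\lambda$ is real, and it is positive because the left side is positive. Therefore
\[
\lambda+\omega-1=\omega\sqrt{\lambda s}\le\frac\omega2\,(\lambda+\vartheta^2),
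\qquad\text{that is,}\qquad
\lambda\le1-\frac{\omega}{2-\omega}\,(1-\vartheta^2).
\]
So the spectral radius is at most the right side of~\eqref{eq:local}, which is less than one.
\end{proof}

\section{Main results}\label{sec:main}

We begin with global convergence, in the range of~\cite[Theorem~3]{LRSU}.

\begin{theorem}\label{thm:global}
Let $0<\omega<2/(1+\Lambda)$. Then $c=|1-\omega|+\omega\Lambda<1$, and $E_\ell\le c^\ell E_0$ for every starting point.
\end{theorem}

\begin{proof}
We have $c=\max\{1-\omega(1-\Lambda),\ \omega(1+\Lambda)-1\}<1$. By the lemma, the first line of~\eqref{eq:log} gives $\osc{x_{\ell+1}}\le cE_\ell\le E_\ell$. The second line then gives $\osc{y_{\ell+1}}\le cE_\ell$.
\end{proof}

We turn to the lower bound of~\cite[Theorem~4]{LRSU}. From the proof given there we take the idea of bounding $Kv^*$ through a largest entry of $v^*$.

\begin{theorem}\label{thm:lower}
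If $\rank(K)=\min(m,n)\ge2$, then $\vartheta^2\ge\delta_{K,a,b}>0$.
\end{theorem}

\begin{proof}
Let $m\ge n$, and scale the solution so that the largest entry of $v^*$ is $v^*_j=1$. Then $u_i^*=a_i/(Kv^*)_i\ge a_i/\|K\|_\infty$ for all $i$. We have
\[
H=\diag\Bigl(\frac{v^*}{b^{1/2}}\Bigr)\,G\,\diag\Bigl(\frac{v^*}{b^{1/2}}\Bigr),
\qquad\text{where}\quad
G=K^\T\diag\Bigl(\frac{u^*\circ u^*}{a}\Bigr)K\succeq\frac{a_{\min}}{\|K\|_\infty^2}\,K^\T K\succeq\frac1{\kappa_1}I
\]
in the semidefinite order. So $H$ is positive definite, and $\vartheta^2>0$. The inverse $H^{-1}$ fixes the unit vector $b^{1/2}$, and on its orthogonal complement all eigenvalues are at least $1/\vartheta^2$. The $j$-th coordinate vector has components of squared length $b_j$ and $1-b_j$ in these two subspaces. Hence
\[
b_j+\frac{1-b_j}{\vartheta^2}\ \le\ (H^{-1})_{jj}\ =\ b_j\,(G^{-1})_{jj}\ \le\ b_j\kappa_1 .
\]
Dividing by $b_j\le b_{\max}<1$ gives $\kappa_1-1\ge(1/b_{\max}-1)/\vartheta^2>0$, that is, $\vartheta^2\ge\delta_1>0$.

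For $m\le n$, apply this to the data $(K^\T,b,a)$. That replaces $M=QR$ by $RQ$, leaves $\vartheta^2$ unchanged, and gives $\vartheta^2\ge\delta_2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $1<\omega<1+\vartheta^2$. Then $\omega-1<\vartheta^2$ and $\omega/(2-\omega)>1$, so both terms in~\eqref{eq:local} are smaller than $\vartheta^2=\rho(1)$. By Theorem~\ref{thm:lower} this applies to all $1<\omega<1+\delta_{K,a,b}$. If also $\omega<2/(1+\Lambda)$, Theorem~\ref{thm:global} gives global convergence.
\end{proof}

\section{A variant and an illustration}\label{sec:example}

The Birkhoff ratio also bounds $\vartheta$ from below, whatever the rank of $K$. The entrywise estimate in the proof is the one familiar from the expander mixing lemma.

\begin{theorem}\label{thm:rankfree}
For every positive $K$,
\[
\vartheta^2\ge\delta_0\coloneqq\frac{\Lambda^2}{(1/a_{\min}-1)(1/b_{\min}-1)} .
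\]
\end{theorem}

\begin{proof}
The matrix $B=A-a^{1/2}(b^{1/2})^\T$ satisfies $Bb^{1/2}=0$, $B^\T a^{1/2}=0$ and $B^\T B=H-b^{1/2}(b^{1/2})^\T$, so its spectral norm is $\vartheta$. Projecting the coordinate vectors onto the orthogonal complements of $a^{1/2}$ and $b^{1/2}$ gives $|B_{ij}|\le\vartheta\sqrt{(1-a_i)(1-b_j)}$. Thus
\[
\Bigl|\frac{P_{ij}}{a_ib_j}-1\Bigr|=\frac{|B_{ij}|}{\sqrt{a_ib_j}}\le r\coloneqq\vartheta\sqrt{(1/a_{\min}-1)(1/b_{\min}-1)} .
\]
We must show $\Lambda\le r$, and may assume $r<1$. The matrix with entries $P_{ij}/(a_ib_j)\in[1-r,1+r]$ is a diagonal scaling of $K$. Hence $\sqrt{\eta(K)}\le(1+r)/(1-r)$, which is the claim.
\end{proof}

Consequently, Theorem~\ref{thm:main} holds with $\delta_0$ in place of $\delta_{K,a,b}$ and without the full rank assumption. The resulting interval is nonempty exactly when $\Lambda>0$, that is, when $\rank(K)\ge2$. In rank one we have $\vartheta=0$, and there is nothing to accelerate.

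As an illustration, take
\[
K=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad a=b=\begin{pmatrix}1/2\\1/2\end{pmatrix}.
\]
Here $A=K/4$, $\vartheta=\Lambda=1/2$ and $\kappa_1=\kappa_2=8$, so $\delta_{K,a,b}=1/7$ and $2/(1+\Lambda)=4/3$. Theorem~\ref{thm:main} gives the a priori interval $1<\omega<8/7$. Theorem~\ref{thm:rankfree} holds with equality and gives $1<\omega<5/4$. In general neither bound implies the other: if $m\ge n\ge3$ and $b_{\min}\to0$ with $K$, $a$ and $b_{\max}$ fixed, then $\delta_0\to0$ while $\delta_1$ stays the same.

{\small
\begin{thebibliography}{99}

\bibitem{Birkhoff}
G.~Birkhoff.
\newblock Extensions of Jentzsch's theorem.
\newblock {\em Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{CF}
S.~N. Cohen and E.~Fausti.
\newblock Hyperbolic contractivity and the Hilbert metric on probability measures.
\newblock {\em arXiv 2309.02413}, 2023.

\bibitem{Cuturi}
M.~Cuturi.
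\newblock Sinkhorn distances: Lightspeed computation of optimal transport.
\newblock In {\em Advances in Neural Information Processing Systems 26}, pages 2292--2300, 2013.

\bibitem{FL}
J.~Franklin and J.~Lorenz.
\newblock On the scaling of multidimensional matrices.
\newblock {\em Linear Algebra Appl.}, 114/115:717--735, 1989.

\bibitem{GQ}
S.~Gaubert and Z.~Qu.
\newblock Dobrushin ergodicity coefficient for Markov operators on cones, and beyond.
\newblock {\em arXiv 1302.5226}, 2013.

\bibitem{Hopf}
E.~Hopf.
\newblock An inequality for positive linear integral operators.
\newblock {\em J. Math. Mech.}, 12:683--692, 1963.

\bibitem{Knight}
P.~A. Knight.
\newblock The Sinkhorn--Knopp algorithm: convergence and applications.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 30(1):261--275, 2008.

\bibitem{LRSU}
T.~Lehmann, M.-K. von Renesse, A.~Sambale, and A.~Uschmajew.
\newblock A note on overrelaxation in the Sinkhorn algorithm.
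\newblock {\em arXiv 2012.12562}, 2020.

\bibitem{Nussbaum}
R.~D. Nussbaum.
\newblock Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations.
\newblock {\em Differential Integral Equations}, 7:1649--1707, 1994.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt.
\newblock {\em Iterative solution of nonlinear equations in several variables}.
\newblock Academic Press, New York, 1970.

\bibitem{Peyre}
G.~Peyr\'e.
\newblock Optimal transport for machine learners.
\newblock {\em arXiv 2505.06589}, 2025.

\bibitem{PCVS}
G.~Peyr\'e, L.~Chizat, F.-X. Vialard, and J.~Solomon.
\newblock Quantum entropic regularization of matrix-valued optimal transport.
\newblock {\em European J. Appl. Math.}, 30(6):1079--1102, 2019.

\bibitem{Sinkhorn}
R.~Sinkhorn.
\newblock Diagonal equivalence to matrices with prescribed row and column sums.
\newblock {\em Amer. Math. Monthly}, 74:402--405, 1967.

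\bibitem{SU}
T.~Soma and A.~Uschmajew.
\newblock Accelerating operator Sinkhorn iteration with overrelaxation.
\newblock {\em arXiv 2410.14104}, 2024.

\bibitem{Thibault}
A.~Thibault, L.~Chizat, C.~Dossal, and N.~Papadakis.
\newblock Overrelaxed Sinkhorn--Knopp algorithm for regularized optimal transport.
\newblock {\em Algorithms}, 14(5):143, 2021.

\bibitem{Young}
D.~M. Young.
\newblock {\em Iterative solution of large linear systems}.
\newblock Academic Press, New York, 1971.

\end{thebibliography}
}

\end{document}
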